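\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\frr{\mathrm{FRR}}
\def\far{\mathrm{FAR}}
\def\roc{\mathrm{ROC}}
\def\hroc{\widehat{\mathrm{ROC}}_n}
\def\hfar{\widehat{\mathrm{FAR}}_n}
\def\hfrr{\widehat{\mathrm{FRR}}_n}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\G{\mathcal{G}}
\def\Var{\mathrm{Var}}
\def\aci{\alpha_{CI}}
\def\eps{\varepsilon}

\title{Four Images per Identity:\\ Exact Confidence Bands \& Sharp Limits in Similarity Scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Face Recognition systems are compared through empirical ROC curves, usually computed from many identities with few images each and read at very low false acceptance rates. Conti and Cl\'emen\c{c}on proved that a recentered bootstrap interval has the right asymptotic coverage at one fixed rate, when the identities are fixed and the number of images of each one tends to infinity. We show that, with many identities and four images of each, the coverage of this interval can fall from $95\%$ to about $70\%$. We then build a confidence band whose simultaneous coverage is asymptotically exact for any number of identities, provided that each has at least four images. Under conditions on smoothness and on the influence of a single image, the band reaches false acceptance rates of order $n^{-2}$ up to logarithms, where $n$ is the total number of images. We also determine the price of having fewer images. The best factor by which a valid interval can be guaranteed to match the oracle length is $1$ with four or more images per identity, exactly $2$ with three, and infinite with two.
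\end{abstract}

\section{Introduction}

A Face Recognition (FR) system accepts a pair of images when their similarity score exceeds a threshold. Its ROC curve gives the false rejection rate (FRR) as a function of the false acceptance rate (FAR). Since this curve is estimated on a finite dataset, any comparison between systems or demographic groups calls for a confidence statement. The difficulty is that each image enters many pairs, so that the scores are dependent.

\citet{CC} address this difficulty by resampling images within each identity and recentering the bootstrap curve. Their Theorem 1 states that the resulting interval covers $\roc(\alpha)$ with asymptotically nominal probability. There, the level $\alpha$ and the number $K$ of identities are fixed, and the number $n_k$ of images of each identity $k$ tends to infinity. Evaluation datasets are far from this regime. The MORPH dataset used in their paper has $55$k images of $13$k identities, about four per identity. The levels of interest are often smaller than $1/n$, where $n=\sum_kn_k$, and they are inspected many at a time. The purpose of this article is to obtain a coverage theorem in this situation, and to find out how many images per identity it requires.

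\medskip\noindent{\bf Related works.} The analysis of \citet{CC} extends to pairs the ROC bootstrap of \citet{BCV}. \citet{FPP} let $K$ grow and prove central limit theorems and variance consistency for error rates at a fixed threshold. They regard the identities as an i.i.d.\ sample, a setting also covered by the functional limit theorems of \citet{DDG} for a fixed law. This defines a different target: like \citet{CC}, we estimate the curve of the given identities, whose laws may be arbitrarily heterogeneous. \citet{EH} use small groups of heterogeneous data to build intervals for quantiles, outside the pairwise setting.

Several of our tools have precedents. The bias of the jackknife variance and its correction go back to \citet{ES}. Keeping both Hoeffding components in the variance is the principle of the small bandwidth asymptotics of \citet{CCJ}. In linear regression, \citet{AS} obtain an exact test when any three observations can be left out and a conservative one otherwise, which is the closest analogue we know of our four-image condition. Gaussian approximations for maxima of possibly degenerate $U$-statistics are due to \citet{IK} and \citet{Imai}, in the line of \citet{CCK13}. Our Lemma \ref{lem:gauss} is a result of this type and uses exchangeable pairs as \citet{IK} do. We prove it in the form that we need and claim no novelty for it. To our knowledge, neither exact ROC bands in the present regime nor the optimal factors below have been obtained before.

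\medskip\noindent{\bf Contributions.} We show \textit{(i)} that the recentered bootstrap can undercover when $K\to\infty$, for every fixed number of images per identity (Proposition \ref{prop:fail}). Our main result is \textit{(ii)} a band with asymptotically exact coverage (Theorem \ref{thm:main}). It improves on the theorem of \citet{CC} in three ways: $K$ is arbitrary and $n_k\geq4$ replaces $n_k\to\infty$, coverage is simultaneous in $\alpha$, and $\alpha$ may be as small as $(\log n)^{17}/n^2$. If some identities have only three images, the band stays valid and its standard errors are at most doubled. Finally, \textit{(iii)} no method can improve this factor $2$, and no finite factor is achievable with two images (Theorem \ref{thm:price}).

\medskip\noindent{\bf Organization of the paper.} Section \ref{sec:background} sets the framework and the assumptions. Section \ref{sec:main} describes the band and states the results, which are applied to specific regimes in Section \ref{sec:appli}. All proofs are in Appendix \ref{app:tech}.

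\section{Background and Preliminaries}\label{sec:background}

We write $\I\{\cdot\}$ for indicators, $\delta_x$ for the Dirac mass at $x$, $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix, and $\|\cdot\|_r$ for the $L^r$ norm. The confidence level $1-\aci\in(0,1)$ is fixed, $\Phi$ is the standard normal cdf, and $z=\Phi^{-1}(1-\aci/2)$.

\subsection{Similarity Scoring - Statistical Framework}

The images $X_1,\ldots,X_n$ are independent. Image $i$ has a known identity $k(i)\in\{1,\ldots,K\}$, $K\geq2$, and an unknown law $F_{k(i)}$. Identity $k$ has $n_k\geq2$ images. The similarity $s(x,x')$ is real, symmetric and measurable. Limits are taken as $n\to\infty$, and \emph{all of $K$, $(n_k)$, $(F_k)$ and $s$ may depend on $n$}. We set
\[
N=K\min_kn_k,\qquad L=\log n.
\]
A pair $i\neq j$ with identities $k=k(i)$ and $k'=k(j)$ is \emph{genuine} if $k=k'$ and \emph{impostor} otherwise. For a threshold $t$, define the symmetric arrays
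\[
y^+_{ij}(t)=\frac{2\,\I\{k=k',\ s(X_i,X_j)\leq t\}}{Kn_k(n_k-1)},\qquad
y^-_{ij}(t)=\frac{2\,\I\{k\neq k',\ s(X_i,X_j)>t\}}{K(K-1)n_kn_{k'}}.
\]
The empirical error rates are $\hfrr(t)=\sum_{i<j}y^+_{ij}(t)$ and $\hfar(t)=\sum_{i<j}y^-_{ij}(t)$. Their expectations are $\frr(t)$ and $\far(t)$. For $\alpha\in(0,1)$, let $t(\alpha)=\inf\{t:\far(t)\leq\alpha\}$ and $\hat t(\alpha)=\inf\{t:\hfar(t)\leq\alpha\}$. The true and empirical curves are those of \citet{CC}:
\[
\roc(\alpha)=\frr(t(\alpha)),\qquad \hroc(\alpha)=\hfrr(\hat t(\alpha)).
\]
Both are nonincreasing. We assume throughout that $\far$ is continuous, so that $\far(t(\alpha))=\alpha$.

\subsection{ROC Analysis - Linearized Error and Assumptions}

The user chooses a set $\G\subset(0,1)$ of $p\leq n^2$ levels and a step $h(\alpha)>0$ for each of them. Both are deterministic and may depend on $n$. Put $\ell=1+\log p$. For $\alpha\in\G$, we assume that $\rho(\alpha)=-\roc'(\alpha)$ exists, and define
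\[
y(\alpha)=y^+(t(\alpha))+\rho(\alpha)\,y^-(t(\alpha)),\qquad
W(\alpha)=\sum_{i<j}\big(y_{ij}(\alpha)-\E y_{ij}(\alpha)\big),\qquad \sigma^2(\alpha)=\Var\,W(\alpha).
\]
The variable $W(\alpha)$ is the linearization of $\hroc(\alpha)-\roc(\alpha)$. We call $\hroc(\alpha)\pm z\sigma(\alpha)$ the \emph{oracle interval}. We also need the largest false acceptance rate of a single image,
\[
D(u)=\max_k\ \operatorname*{ess\,sup}_{x\sim F_k}\ \frac1{K-1}\sum_{k'\neq k}F_{k'}\{x':s(x,x')>t(u)\},
\]
a version of the wolf attack probability of \citet{UOI}.

The assumptions involve a constant $\Lambda$, positive sequences $\eta=\eta_n$ and $\eps=\eps_n$, and scales $\tau(\alpha)>0$, none of which has to be known. They must hold for all large $n$ and all $\alpha\in\G$. We drop the argument $\alpha$ of $h,\rho,\sigma,\tau$.

\begin{assumption}\label{hyp:scale}{\sc (No cancellation)}
We have $\sigma>0$, $\Var\,\hfar(t(\alpha))\leq\tau^2$ and $\rho\tau\leq\Lambda\sigma$.
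\end{assumption}

\begin{assumption}\label{hyp:smooth}{\sc (Local smoothness)}
We have $h\geq L^2\tau$ and $[\alpha-3h,\alpha+3h]\subset(0,1)$. For $u$ in this interval,
\[
|\roc(u)-\roc(\alpha)+\rho\cdot(u-\alpha)|\leq\eta\,\frac\sigma\tau\,|u-\alpha|,\qquad\text{where }\eta\ell^3\to0.
\]
\end{assumption}

\begin{assumption}\label{hyp:infl}{\sc (No dominant image)}
\[
\frac1{N\sigma}+\frac{D(\alpha+3h)+1/N}{N\tau}\leq\eps,\qquad\text{where }\eps L^8\to0.
\]
\end{assumption}

The last condition says that the contribution of one image is small compared with the standard errors. It does not require the first-order Hoeffding projection of $W(\alpha)$ to dominate, or even to be nonzero. Section \ref{sec:appli} gives simple sufficient conditions.

\section{Similarity ROC Curves - Exact Confidence Bands}\label{sec:main}

\subsection{The Recentered Bootstrap - Undercoverage Result}

The method of \citet[Algorithm 2]{CC} draws $n_k$ images with replacement within each identity and computes the curve $\hroc^*$ of the resample. It subtracts $\widetilde{\roc}_n(\alpha)$, the bootstrap expectation of the FRR at threshold $\hat t(\alpha)$. The quantiles of orders $\aci/2$ and $1-\aci/2$ of $B$ such differences are then added to $\hroc(\alpha)$. This corrects the location of the bootstrap law. Its scale can still be wrong, for instance when false rejections come from occasional poor images that match no other image of their identity.

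\begin{proposition}\label{prop:fail}{\sc (Undercoverage)}
Fix $m\geq2$ and $\alpha\in(0,1)$, and let $n_k=m$ for all $k$. There are models indexed by $\lambda\in(0,1)$, satisfying Assumptions \ref{hyp:scale}--\ref{hyp:infl} with $\G=\{\alpha\}$, in which the coverage of the recentered bootstrap interval tends to $2\Phi(z\sqrt{\kappa_m(\lambda)})-1$ as $K,B\to\infty$, where
\[
\lim_{\lambda\to0}\kappa_m(\lambda)=\frac{(m-1)(m^2-4m+6)}{m^3}<1.
\]
\end{proposition}

The proof is in \ref{app:fail}. At nominal level $95\%$ and for small $\lambda$, the limiting coverage is about $70\%$ when $m=4$ and $87\%$ when $m=10$. This does not contradict the fixed-$K$ theorem, but it shows that extending it requires a different procedure.

\subsection{Correcting the Jackknife - Confidence Bands}\label{subsec:band}

In this subsection, $n_k\geq3$ for all $k$.

\medskip\noindent{\bf Variance estimation.} We define two linear maps on symmetric arrays $y=(y_{ij})_{i\neq j}$. The first is a jackknife stratified by identity. Let $c_{ij}=(n_k-1)/(n_k-2)$ for a genuine pair of identity $k$, and $c_{ij}=1$ for an impostor pair. Put $r_i=\sum_{j\neq i}c_{ij}y_{ij}$, let $\bar r_k$ be the mean of the $r_i$ over identity $k$, and set
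\[
(Jy)_i=\sqrt{\frac{n_k}{n_k-1}}\,(r_i-\bar r_k),\qquad k=k(i).
\]
The second map measures what the jackknife counts too often. For $k\leq k'$, the \emph{block} $(k,k')$ is the set of unordered pairs with identities $k$ and $k'$. In each block separately, fit $y_{ij}$ by an additive function $b_i+b_j$ using least squares, and call the residuals $y^\circ_{ij}$. For $i<j$ in block $(k,k')$, set $(Hy)_{ij}=\sqrt{\omega_{kk'}}\,y^\circ_{ij}$, where
\[
\omega_{kk'}=\frac{n_kn_{k'}}{(n_k-1)(n_{k'}-1)}\ \ (k\neq k'),\qquad
\omega_{kk}=\frac{n_k(n_k-1)}{(n_k-2)(n_k-3)}\ \ (n_k\geq4),
\]
and $\omega_{kk}=0$ if $n_k=3$. Our covariance estimator is the bilinear form
\[
V(y,y')=\langle Jy,Jy'\rangle-\langle Hy,Hy'\rangle.
\]

\begin{lemma}\label{lem:bias}{\sc (Bias)}
Let $y_{ij}=q_{k(i)k(j)}(X_i,X_j)$ be a bounded symmetric array and $v=\Var\sum_{i<j}y_{ij}$. Then $\E|Jy|^2\leq4v$, $\E|Hy|^2\leq2v$ and $v\leq\E V(y,y)\leq4v$. If $\min_kn_k\geq4$, then $\E V(y,y)=v$.
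\end{lemma}

\noindent{\bf The band.} The matrices produced by $V$ need not be positive semidefinite. We therefore project in the maximum norm before simulating, a device used by \citet{DZ} in regression.
\begin{enumerate}
\item For each $\alpha\in\G$, compute
\[
\hat\rho(\alpha)=\frac{\hroc(\alpha-h)-\hroc(\alpha+h)}{2h},\qquad
\hat y(\alpha)=y^+(\hat t(\alpha))+\hat\rho(\alpha)\,y^-(\hat t(\alpha)).
\]
\item Set $\hat\Sigma_{\alpha\alpha'}=V(\hat y(\alpha),\hat y(\alpha'))$. If a diagonal entry is not positive, return the band $[0,1]$. Otherwise put $\hat\sigma(\alpha)=\hat\Sigma_{\alpha\alpha}^{1/2}$ and $\hat\Omega_{\alpha\alpha'}=\hat\Sigma_{\alpha\alpha'}/(\hat\sigma(\alpha)\hat\sigma(\alpha'))$.
\item Let $\tilde\Omega$ be a correlation matrix minimizing $|\tilde\Omega-\hat\Omega|_\infty$, which is a semidefinite program. Let $\hat q$ be the empirical $(1-\aci)$-quantile of $|Z^*|_\infty$ over $B$ independent draws $Z^*\sim\mathcal N(0,\tilde\Omega)$.
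\item For $\alpha\in\G$, return $\mathcal B_n(\alpha)=[\hroc(\alpha)-\hat q\hat\sigma(\alpha),\ \hroc(\alpha)+\hat q\hat\sigma(\alpha)]$. Strictly between consecutive levels $\alpha'<\alpha''$ of $\G$, use the lower endpoint at $\alpha''$ and the upper endpoint at $\alpha'$.
\end{enumerate}

\begin{theorem}\label{thm:main}{\sc (Exact simultaneous coverage)}
Suppose that Assumptions \ref{hyp:scale}--\ref{hyp:infl} hold, and let $n,B\to\infty$.
\begin{enumerate}
\item[(i)] If $\min_kn_k\geq4$, then
\[
\P\big\{\roc(\alpha)\in\mathcal B_n(\alpha)\ \text{for all }\alpha\in[\min\G,\max\G]\big\}\to1-\aci,
\]
and $\max_{\alpha\in\G}|\hat\sigma(\alpha)/\sigma(\alpha)-1|\to0$ in probability.
\item[(ii)] If $\min_kn_k\geq3$, the lower limit of this probability is at least $1-\aci$, and $1-o_\P(1)\leq\hat\sigma(\alpha)/\sigma(\alpha)\leq2+o_\P(1)$ uniformly on $\G$.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:main}. The grid may have mesh $n^{-2}$, in which case the true curve moves by only $O(\eps\sigma)$ between consecutive levels. At the other extreme, $\G=\{\alpha\}$ gives a pointwise interval, with $\hat q\to z$ in probability.

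\subsection{Two or Three Images - Optimal Length}

One may ask whether the factor $2$ in Theorem \ref{thm:main}(ii) is a defect of the method. Fix $\alpha\in(0,1)$ and $m\geq2$, and let $n_k=m$ and $K\to\infty$. Call a sequence of models \emph{admissible} if it satisfies Assumptions \ref{hyp:scale}--\ref{hyp:infl} with $\G=\{\alpha\}$ and $h=n^{-1/4}$. Call $c>0$ \emph{achievable} if there are intervals $I_n$, computed from $s$ and the labelled images and possibly randomized, such that along every admissible sequence
\[
\liminf\P\{\roc(\alpha)\in I_n\}\geq1-\aci
\qquad\text{and}\qquad
\P\{\mathrm{length}(I_n)\leq c\cdot2z\sigma(\alpha)\}\to1.
\]
The intervals need not be centered at $\hroc(\alpha)$. Let $c^*_m$ be the infimum of the achievable factors, with $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:price}{\sc (Price of few images)}
We have $c_2^*=\infty$, $c_3^*=2$, and $c_m^*=1$ for every $m\geq4$.
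\end{theorem}

Thus four images per identity are necessary and sufficient for valid intervals of oracle length, and the procedure of \ref{subsec:band} attains the optimal factor whenever it is finite. The proof, given in \ref{app:price}, constructs two populations of identities that have different standard errors but generate the same data when $m\leq3$.

\section{Operating Regimes - Applications}\label{sec:appli}

The next result, proved in \ref{app:cor}, makes the assumptions explicit. The constants $c,C>0$ and the H\"older constants and exponent do not depend on $n$.

\begin{corollary}\label{cor:regimes}
Suppose that $N\geq cn$. Assumptions \ref{hyp:scale}--\ref{hyp:infl} hold in each of the following cases.
\begin{enumerate}
\item[(a)] {\sc (One level)} The curve $\roc$ and $\G=\{\alpha\}$ do not depend on $n$, the curve is differentiable at $\alpha$, $n\sigma^2(\alpha)\geq c$, and $h=n^{-1/4}$.
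\item[(b)] {\sc (Central levels)} The set $\G$ lies in a fixed compact subinterval of $(0,1)$, on a fixed neighborhood of which $\rho$ is bounded and H\"older continuous. Moreover $n\sigma^2\geq c$ on $\G$, and $h=n^{-1/4}$.
\item[(c)] {\sc (Low levels)} We have $\G\subset[L^{17}/n^2,1/4]$, $h=\alpha/L^4$, and $D(u)\leq Cu^{1/2+\kappa}$ for a fixed $\kappa\in(0,1/2]$. For $\alpha\in\G$, we have $|\rho(u)-\rho(\alpha)|\leq C\rho(\alpha)|u/\alpha-1|$ when $|u-\alpha|\leq\alpha/2$, and
\[
n\sigma\geq L^9,\qquad \sigma^2\geq c\rho^2\Big(\Var\,\hfar(t(\alpha))+\frac{\alpha^2}n+\frac\alpha{n^2}\Big).
\]
\end{enumerate}
\end{corollary}

\noindent{\bf Fixed identities.} Case (a) contains the regime of \citet{CC}, in which $K$, $s$ and the $F_k$ are fixed and the ratios $n_k/n$ have positive limits. It asks only for the differentiability and non-degeneracy on which the delta method rests.

\medskip\noindent{\bf Low false acceptance rates.} In a balanced design, the expected number of impostor scores above $t(\alpha)$ is at most $n^2\alpha/2$. Up to a logarithmic factor, case (c) therefore reaches the last levels at which false acceptances are observed at all.

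Here is an example. Let $n_k=4$, let each image carry its identity and a uniform variable $U$ on $[0,1)$, and let $S$ be the fractional part of $U+U'$. Give impostor pairs the score $S$ and genuine pairs the score $1-S^4$. The scores are pairwise independent, $D(u)=u$ and $\roc(\alpha)=1-\alpha^{1/4}$. Hence $\sigma^2(\alpha)\asymp\alpha^{1/4}/n+\alpha^{-1/2}/n^2$, and (c) holds on the whole range. The first-order projections vanish here, and the error on the threshold dominates when $\alpha\ll n^{-4/3}$.

\begin{remark}{\sc (Fairness metrics)}
Let the identities be split into a fixed number of groups, group $a$ having $K_a\geq cK$ of them. Its curve $\frr_a\circ\far^{-1}$ is obtained by restricting $y^+$ to the group and multiplying by $K/K_a$. The proof of Theorem \ref{thm:main} never uses that $y^+$ is the same for all elements of $\G$. It thus applies to any set of at most $n^2$ couples $(\alpha,a)$ satisfying the assumptions. The range of an FRR fairness metric over the resulting confidence box is then an asymptotically valid, possibly conservative, confidence set. This includes the max-min ratio at perfect fairness, where that ratio is not differentiable.
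\end{remark}

\section{Conclusion}

Asymptotically exact inference on a similarity ROC curve does not need many images per identity. Four are enough, even for simultaneous bands that extend almost to the resolution of the data, and the cost of having two or three is now known exactly. These results are asymptotic, and we have neither optimized the powers of $\log n$ nor run numerical experiments. The choice of the step $h$ in finite samples, and exact calibration when only a bounded number of false acceptances is expected, remain open.

\appendix
\section{Technical Details}\label{app:tech}

Throughout, $n$ is large, and $C$ denotes a constant independent of $n$ and $\alpha$ whose value may change.

\subsection{A Note on Pair Statistics - Concentration}

Let $X_1,\ldots,X_n$ be any independent variables. A \emph{pair statistic} is a sum $Q=\sum_{i<j}q_{ij}(X_i,X_j)$ with bounded kernels such that $q_{ij}(x,x')=q_{ji}(x',x)$. It has \emph{influence at most $\mu$} if, almost surely and for all $i\neq j$,
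\[
|q_{ij}|\leq\mu\qquad\text{and}\qquad\sum_{j'\neq i}\E\big[|q_{ij'}|\mid X_i\big]\leq\mu.
\]
The decomposition of \citet{Hoe} reads
\begin{equation}\label{eq:hoeff}
q_{ij}=\E q_{ij}+\varphi_{ij}(X_i)+\varphi_{ji}(X_j)+g_{ij},\qquad Q-\E Q=\sum_i\varphi_i+\sum_{i<j}g_{ij},
\end{equation}
where $\varphi_{ij}(X_i)=\E[q_{ij}\mid X_i]-\E q_{ij}$ and $\varphi_i=\sum_{j\neq i}\varphi_{ij}(X_i)$. The $g_{ij}$ have zero conditional mean given any one variable, and all the terms in the last two sums are uncorrelated. If $q$ has influence at most $\mu$, then $g$ has influence at most $4\mu$.

Let $(X_i')$ be an independent copy of $(X_i)$. For a function $F$ of $(X_i)$, let $\Delta_iF$ be $F$ minus its value when $X_i$ is replaced by $X_i'$. The next lemma is a crude form of the moment inequalities of \citet{BBLM}.

\begin{lemma}\label{lem:es}
Let $F$ be bounded, with median $F_0$, and suppose that $\sum_i(\Delta_iF)_+^2\leq M^2$ for a random variable $M\geq0$. Then $\|F-F_0\|_r\leq2r\|M\|_r$ for all $r\geq2$.
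\end{lemma}

\begin{proof}
We may assume $F_0=0$. The variable $G=\mathrm{sign}(F)|F|^{r/2}$ has median $0$, so $\E G^2\leq2\Var\,G$. The Efron--Stein inequality gives $\Var\,G\leq\sum_i\E(\Delta_iG)_+^2$. Since $G$ is increasing in $F$ and $(\Delta_iF)_+\leq M$, we have $(\Delta_iG)_+\leq\frac r2(|F|+M)^{r/2-1}(\Delta_iF)_+$. By H\"older's inequality,
\[
\|F\|_r^r\leq\frac{r^2}2\big(\|F\|_r+\|M\|_r\big)^{r-2}\|M\|_r^2.
\]
If $\|F\|_r>r\|M\|_r$, the right side is at most $\frac e2r^2\|F\|_r^{r-2}\|M\|_r^2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $Q$ have kernels $q_{ij}$ and influence at most $\mu>0$, and let $2\leq r\leq20L$.
\begin{enumerate}
\item[(a)] For all $i$ and $x\geq0$, $\P\{\sum_{j\neq i}|q_{ij}|>(2+x)\mu\}\leq e^{-x}$.
\item[(b)] Let $y_{ij}=y_{ij}(X_i,X_j)$, $i\neq j$, be a possibly asymmetric array with $|y_{ij}|\leq|q_{ij}|$. Let the vector $Y$ list its entries and its row sums. If $P$ is a deterministic matrix of operator norm at most $C$, then $F=|PY|$ satisfies $\big\|F-\|F\|_2\big\|_r\leq C\mu L^2$.
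\item[(c)] The variable $F_Q=(\sum_i(\Delta_iQ)^2)^{1/2}$ satisfies $\|F_Q\|_2^2\leq4\Var\,Q$ and $\big\|F_Q-\|F_Q\|_2\big\|_r\leq C\mu L^2$.
\item[(d)] We have $\|Q-\E Q\|_r\leq Cr(\sqrt{\Var\,Q}+\mu L^2)$ and $\Var\,Q\leq3\mu\sum_{i<j}\E|q_{ij}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $X_i$, the variables $|q_{ij}|/\mu$ are independent, lie in $[0,1]$, and have total mean at most $1$. The exponential of their sum thus has mean at most $e^{e-1}\leq e^2$. Apply Markov's inequality.

(b) Put
\[
M=\max_i\sum_{j\neq i}\big(|q_{ij}(X_i,X_j)|+|q_{ij}(X_i',X_j)|+|q_{ij}(X_i,X_j')|\big).
\]
By (a) and a union bound, $\|M\|_r\leq C\mu L$. Let $\Theta$ be the matrix whose $i$-th column is $\Delta_iY$. The row of $\Theta$ indexed by the entry $y_{ij}$ has at most two nonzero terms, each bounded by $M$. In the row indexed by $\sum_jy_{ij}$, column $i$ contributes at most $M$ in absolute value, and so do all other columns together. Thus the absolute row sums of $\Theta$ are at most $2M$. In column $i$, the entries $y_{ij}$ and $y_{ji}$ contribute at most $2M$ in total, and the row sums of $y$ contribute at most as much. By the Schur test, the squared operator norm of $\Theta$ is at most $8M^2$.

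If $F>0$, convexity of the norm gives $\Delta_iF\leq\langle PY/F,P\Delta_iY\rangle$, whence $\sum_i(\Delta_iF)_+^2\leq CM^2$. This is trivial if $F=0$. Conclude by Lemma \ref{lem:es} and $|\,\|F\|_2-F_0|\leq\|F-F_0\|_2$.

(c) By (\ref{eq:hoeff}), $\E F_Q^2=2\sum_i\E\varphi_i^2+4\sum_{i<j}\E g_{ij}^2$. For the second claim, apply (b) to the independent couples $(X_i,X_i')$ and the array $q_{ij}(X_i,X_j)-q_{ij}(X_i',X_j)$, whose row sums are the $\Delta_iQ$. This array is dominated by the summand in the definition of $M$, which is symmetric and has influence at most $3\mu$.

(d) The first bound follows from (c) and Lemma \ref{lem:es} with $M=F_Q$. For the second, use $\E\varphi_i^2\leq\E(\sum_j\E[q_{ij}\mid X_i])^2\leq\mu\sum_j\E|q_{ij}|$ and $\E g_{ij}^2\leq\E q_{ij}^2\leq\mu\E|q_{ij}|$.
\end{proof}

We shall use repeatedly that the maximum of $d$ variables has $L^r$ norm at most $d^{1/r}$ times the largest of their norms. For $r\geq L$ and $d\leq Cn^4$, this factor is bounded.

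\subsection{Proof of Lemma \ref{lem:bias} - Bias of the Variance Estimator}

Use (\ref{eq:hoeff}), and let $b_{kk'}$ be the common variance of the $g_{ij}$ in block $(k,k')$. Then
\[
v=v_1+v_2+\sum_kv_{3,k},\qquad v_1=\sum_i\E\varphi_i^2,\quad v_2=\sum_{k<k'}n_kn_{k'}b_{kk'},\quad v_{3,k}=\binom{n_k}2b_{kk}.
\]
Fix an identity $k$, and write $m=n_k$ and $c=(m-1)/(m-2)$. Let $\psi$ be the common function $\varphi_{ij}$ of its genuine pairs. Their first-order terms contribute to $r_i$ the amount
\[
c\,(m-2)\psi(X_i)+c\sum_{j:\,k(j)=k}\psi(X_j).
\]
Here $c(m-2)=m-1$, and the last sum does not depend on $i$. Neither do the means, nor the impostor terms $\varphi_{ji}(X_j)$. So, up to a term common to the identity, $r_i$ equals $r_i'=\varphi_i+\sum_jc_{ij}g_{ij}$. The $r_i'$ of the identity are exchangeable, with variance $\E\varphi_i^2+c^2(m-1)b_{kk}+\sum_{k'\neq k}n_{k'}b_{kk'}$ and covariance $c^2b_{kk}$. The identity contributes to $\E|Jy|^2$ the difference of these two numbers, multiplied by $m$. Therefore
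\[
\E|Jy|^2=v_1+2v_2+\sum_k\frac{2(n_k-1)}{n_k-2}\,v_{3,k}.
\]
The residual projection removes the means and the first-order terms. Its rank is $(n_k-1)(n_{k'}-1)$ in an impostor block and $\binom{n_k}2-n_k=n_k(n_k-3)/2$ in a genuine block. Since the $g_{ij}$ of a block are uncorrelated with equal variances,
\[
\E|Hy|^2=v_2+\sum_{k:\,n_k\geq4}\frac{n_k}{n_k-2}\,v_{3,k}.
\]
Subtracting gives $\E V(y,y)=v+3\sum_{k:\,n_k=3}v_{3,k}$. All the claims follow. \qed

\subsection{Gaussian Approximation}

For a $p\times p$ covariance matrix $\Omega$, let $G_\Omega$ be the cdf of $|Z|_\infty$, where $Z\sim\mathcal N(0,\Omega)$.

\begin{lemma}\label{lem:gauss}
Let $p\leq n^2$ and let $\Omega=\Omega_n$ have diagonal entries in $[1/4,1]$.
\begin{enumerate}
\item[(a)] For all $x$ and $d>0$, $G_\Omega(x+d)-G_\Omega(x)\leq Cd\sqrt\ell$.
\item[(b)] If the covariance matrices $\Omega'$ satisfy $\ell^3|\Omega'-\Omega|_\infty\to0$, then $\sup_x|G_{\Omega'}(x)-G_\Omega(x)|\to0$.
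\item[(c)] Let $W$ have covariance $\Omega$ and coordinates $Q_a-\E Q_a$, where the $Q_a$ are pair statistics of influence at most $C\eps$. If $\eps L^8\to0$, then $\sup_x|\P\{|W|_\infty\leq x\}-G_\Omega(x)|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing each vector $w$ by $(w,-w)$, we work with maxima of $2p$ coordinates. Nazarov's inequality \citep{CCK17} states that the maximum of $p'$ jointly Gaussian centered variables with standard deviations at least $c$ falls in a given interval of length $d$ with probability at most $(d/c)(\sqrt{2\log p'}+2)$. This gives (a).

\emph{Smoothing.} For $\beta>0$ and $x\in\mathbb R$, let $e_a=\exp(\beta(w_a-x))$, $S=\sum_ae_a$ and $f(w)=\exp(-S)$. For every $d>0$,
\[
\I\Big\{\max_aw_a\leq x-\frac{\log(2p)+d}\beta\Big\}-e^{-d}\leq f(w)\leq\I\Big\{\max_aw_a\leq x+\frac d\beta\Big\}+e^{-d}.
\]
By (a), the Kolmogorov distance between the maxima of a random vector $U$ and of $Z$ is then at most
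\[
\sup_x|\E f(U)-\E f(Z)|+2e^{-d}+C\sqrt\ell\,(\ell+d)/\beta.
\]
It thus suffices to make the first term vanish for some $\beta$ with $\beta/\ell^{3/2}\to\infty$.

Differentiation gives $\sum_{a,b}|\partial_{ab}f|\leq\beta^2e^{-S}(S^2+S)\leq C\beta^2$. If $|u_a|,|v_a|\leq b_a$ for all $a$ and $S_j=\sum_ae_ab_a^j$, it also gives
\begin{equation}\label{eq:third}
|\nabla^3f(w)[u,v,v]|\leq\beta^3e^{-S}(S_1^3+3S_1S_2+S_3)\leq C\beta^3\sum_a\frac{e_a}S\,b_a^3,
\end{equation}
because $S_1^3\leq S^2S_3$ and $S_1S_2\leq SS_3$ by H\"older's inequality. The weights $e_a/S$ sum to one. They change by a factor at most $e^2$ when $w$ moves by at most $1/\beta$ in the maximum norm.

(b) Let $Z'\sim\mathcal N(0,\Omega')$ be independent of $Z$. Gaussian integration by parts along $\sqrt\theta Z'+\sqrt{1-\theta}Z$, $\theta\in[0,1]$, gives $|\E f(Z')-\E f(Z)|\leq C\beta^2|\Omega'-\Omega|_\infty$. Let $\beta/\ell^{3/2}$ tend to infinity slowly enough.

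(c) If $W_a=\sum_i\varphi_i+\sum_{i<j}g_{ij}$, put $\tilde W_a=\sum_i\varphi_i+\frac12\sum_{i<j}g_{ij}$. This is the centered pair statistic with kernel $q-g/2$, so it has influence at most $C\eps$ and variance at most $1$. We have $W_a=\sum_i\E[\Delta_i\tilde W_a\mid X_1,\ldots,X_n]$. Exchanging $X_i$ and $X_i'$ therefore yields, for any bounded function $\Psi$ of the sample,
\begin{equation}\label{eq:stein}
\E[W_a\Psi]=\frac12\sum_i\E[\Delta_i\tilde W_a\,\Delta_i\Psi].
\end{equation}
In particular, $\Gamma_{ab}=\frac12\sum_i\Delta_i\tilde W_a\Delta_iW_b$ has mean $\Omega_{ab}$. Also $8\Gamma_{ab}=F^2_{\tilde W_a+W_b}-F^2_{\tilde W_a-W_b}$. Put $b_{ia}=\max(|\Delta_iW_a|,|\Delta_i\tilde W_a|)$. Lemma \ref{lem:conc}(c) with $r=20L$ gives
\[
\E|\Gamma-\Omega|_\infty\leq C\eps L^2,\qquad\E\max_a\sum_ib_{ia}^2\leq C.
\]
By Lemma \ref{lem:conc}(a), the event $\mathcal E=\{\max_{i,a}b_{ia}\leq C\eps L\}$ has probability at least $1-n^{-8}$ if $C$ is large. Moreover $b_{ia}\leq n$ almost surely.

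Take $\beta=L^2$, so that $b_{ia}\leq1/\beta$ on $\mathcal E$. Let $Z$ be independent of $(X_i,X_i')_{i\leq n}$ and $U_\theta=\sqrt\theta W+\sqrt{1-\theta}Z$. By (\ref{eq:stein}) and Gaussian integration by parts,
\[
\frac{\mathrm d}{\mathrm d\theta}\E f(U_\theta)=\frac1{4\sqrt\theta}\sum_i\E\big\langle\Delta_i\tilde W,\ \nabla f(U_\theta)-\nabla f(U_\theta-\sqrt\theta\Delta_iW)\big\rangle-\frac12\E\langle\Omega,\nabla^2f(U_\theta)\rangle.
\]
By Taylor's formula, this equals $\frac12\E\langle\Gamma-\Omega,\nabla^2f(U_\theta)\rangle$ plus a remainder controlled by (\ref{eq:third}). On $\mathcal E$, the weights at the intermediate points are at most $e^2$ times the weights at $U_\theta$, which do not depend on $i$. The sum of the remainders is thus at most $C\beta^3\max_a\sum_ib_{ia}^3\leq C\beta^3\eps L\max_a\sum_ib_{ia}^2$ on $\mathcal E$, and at most $C\beta^3n^4$ elsewhere. Integrating over $\theta$, we get
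\[
|\E f(W)-\E f(Z)|\leq C(\eps L^6+\eps L^7+L^6n^{-4})\to0,
\]
uniformly in $x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} - Coverage of the Band}\label{app:main}

Put $\gamma=\eta+L\sqrt\eps$. Since $\ell\leq3L$, we have $\gamma\ell^3\to0$. Write
\[
A(u)=\hfar(t(u)),\qquad R(u)=\hfrr(t(u)).
\]
The function $A$ is nondecreasing with mean $u$, and $R$ is nonincreasing with mean $\roc(u)$. The row sums of $y^+(t)$ are at most $2/N\leq2\eps\sigma$. The entries of $y^-(t(u))$ are at most $4/N^2$, and the conditional mean of its $i$-th row sum given $X_i$ is at most $2D(u)/N$. Hence $y^-(t(u))$ has influence at most $4\eps\tau$ for $u\leq\alpha+3h$, and $y(\alpha)$ has influence at most $C\eps\sigma$. Note also that $n^{-2}\leq N^{-2}\leq\eps\tau\leq h$.

\medskip\noindent{\bf Step 1: local increments.} We claim that there is a constant $C_0$ such that, with probability tending to one, for all $\alpha\in\G$ and $|u-\alpha|\leq2h$,
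\begin{align}
|A(u)-A(\alpha)-(u-\alpha)|&\leq C_0\gamma\,(|u-\alpha|+\tau),\label{eq:incA}\\
|R(u)-R(\alpha)+\rho\cdot(u-\alpha)|&\leq C_0\gamma\,\frac\sigma\tau\,(|u-\alpha|+\tau).\label{eq:incR}
\end{align}
As in \citet{Bah}, we first take $u$ on a lattice, here $\alpha+n^{-2}\mathbb Z$, with $|u-\alpha|\leq3h$. Up to sign, $A(u)-A(\alpha)$ is a pair statistic with nonnegative kernel, mean $|u-\alpha|$ and influence at most $4\eps\tau$. Apply Lemma \ref{lem:conc}(d) with $r=10L$ and Markov's inequality. Outside an event of probability $n^{-10}$, the deviation from the mean is at most
\[
CL\big(\sqrt{\eps\tau|u-\alpha|}+\eps\tau L^2\big)\leq CL\sqrt\eps\,(|u-\alpha|+\tau).
\]
The same bound holds for $(\tau/\sigma)(R(u)-R(\alpha))$, whose influence is at most $2\eps\tau$ and whose mean is at most $(\Lambda+\eta)|u-\alpha|$ in absolute value. A union bound over the $O(n^4)$ couples $(\alpha,u)$, together with Assumption \ref{hyp:smooth}, gives (\ref{eq:incA}) and (\ref{eq:incR}) on the lattices. Monotonicity extends them to all $u$, with additional errors of order $n^{-2}\leq\eps\tau$ and $(\sigma/\tau)n^{-2}\leq\eps\sigma$.

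By Lemma \ref{lem:conc}(a), we may also assume that all the row sums of $y^-(t(\alpha+3h))$ are at most $C\eps\tau L$, for all $\alpha\in\G$. Finally, let $\xi(\alpha)=A(\alpha)-\alpha$ and
\[
T=1+\max_\G|\xi|/\tau+\max_\G|W|/\sigma.
\]
Lemma \ref{lem:conc}(d) with $r=2\ell$ gives $\E T\leq C\ell$. As $h\geq L^2\tau$, we have $T\tau\leq h/4$ on $\G$ with probability tending to one. The pathwise bounds below hold on the intersection of these events.

\medskip\noindent{\bf Step 2: linearization.} Fix $\alpha\in\G$ and $a\in\{\alpha-h,\alpha,\alpha+h\}$. Put
\[
d=|a-\alpha|+T\tau\leq5h/4,\qquad u_\pm=a-\xi(\alpha)\pm2C_0\gamma d.
\]
Then $|u_\pm-\alpha|+\tau\leq(1+2C_0\gamma)d\leq3d/2\leq2h$. By (\ref{eq:incA}), $A(u_-)<a<A(u_+)$. It follows that
\begin{equation}\label{eq:sandwich}
t(u_+)\leq\hat t(a)\leq t(u_-),\qquad R(u_+)\leq\hroc(a)\leq R(u_-).
\end{equation}
Since $W(\alpha)=R(\alpha)-\roc(\alpha)+\rho\,\xi(\alpha)$ and $\rho\leq\Lambda\sigma/\tau$, inequality (\ref{eq:incR}) now gives
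\[
\big|\hroc(a)-\roc(\alpha)-W(\alpha)+\rho\cdot(a-\alpha)\big|\leq C\gamma\,\frac\sigma\tau\,d.
\]
Taking $a=\alpha$, and then subtracting the cases $a=\alpha\pm h$, we obtain on $\G$
\begin{equation}\label{eq:lin}
|\hroc-\roc-W|\leq C\gamma T\sigma,\qquad|\hat\rho-\rho|\leq C\gamma\sigma/\tau.
\end{equation}

\medskip\noindent{\bf Step 3: covariance estimation.} Let $\Sigma$ be the covariance matrix of $(W(\alpha))_{\alpha\in\G}$. Put $\bar\Sigma_{\alpha\alpha'}=\E V(y(\alpha),y(\alpha'))$ and $\bar\sigma^2(\alpha)=\bar\Sigma_{\alpha\alpha}$. Lemma \ref{lem:bias}, applied to linear combinations of the $y(\alpha)$, shows that
\begin{equation}\label{eq:order}
\Sigma\preceq\bar\Sigma\preceq4\Sigma,\qquad\text{with }\bar\Sigma=\Sigma\text{ if }\min_kn_k\geq4,
\end{equation}
where $\preceq$ is the positive semidefinite order. Define the seminorm $|y|_*=(|Jy|^2+|Hy|^2)^{1/2}$, so that $|V(y,y')|\leq|y|_*|y'|_*$.

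The vector $Jy$ is the image of the row sums of $(c_{ij}y_{ij})$ by a matrix of norm at most $\sqrt{3/2}$, and $c_{ij}\leq2$. The map $H$ has norm at most $\sqrt6$. So Lemma \ref{lem:conc}(b) applies to $|Jy|$ and $|Hy|$. We use it for the arrays
\[
y(\alpha)/\sigma(\alpha)\pm y(\alpha')/\sigma(\alpha')\qquad\text{and}\qquad y^-(t(\alpha))/\tau(\alpha).
\]
They have influence at most $C\eps$, and $\E|\cdot|_*^2\leq C$ by Lemma \ref{lem:bias}. Uniformly over these arrays, $|J\cdot|^2$ and $|H\cdot|^2$ are therefore within $O_\P(\eps L^2)$ of their means. By polarization, uniformly in $\alpha,\alpha'\in\G$,
\begin{equation}\label{eq:oracle}
\frac{V(y(\alpha),y(\alpha'))-\bar\Sigma_{\alpha\alpha'}}{\sigma(\alpha)\sigma(\alpha')}=O_\P(\eps L^2),\qquad
\frac{|y(\alpha)|_*}{\sigma(\alpha)}+\frac{|y^-(t(\alpha))|_*}{\tau(\alpha)}=O_\P(1).
\end{equation}

To pass to the estimated thresholds, note that every symmetric array satisfies
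\[
|y|_*^2\leq C\sum_i\Big(\sum_j|y_{ij}|\Big)^2\leq C\Big(\max_i\sum_j|y_{ij}|\Big)\sum_{i<j}|y_{ij}|.
\]
Apply this to $e^\pm=y^\pm(\hat t(\alpha))-y^\pm(t(\alpha))$. By (\ref{eq:sandwich}), both thresholds lie in $[t(\alpha+2T\tau),t(\alpha-2T\tau)]$. So $e^-$ has absolute row sums at most $C\eps\tau L$, and absolute total at most $A(\alpha+2T\tau)-A(\alpha-2T\tau)\leq CT\tau$ by (\ref{eq:incA}). For $e^+$, the corresponding bounds are $2\eps\sigma$ and, by (\ref{eq:incR}), $CT\sigma$. Using (\ref{eq:lin}), (\ref{eq:oracle}) and $T=O_\P(L)$, we get uniformly on $\G$
\[
\frac{|\hat y(\alpha)-y(\alpha)|_*}\sigma\leq\frac{|e^+|_*+\hat\rho\,|e^-|_*+|\hat\rho-\rho|\,|y^-(t(\alpha))|_*}\sigma\leq C\sqrt{\eps LT}+O_\P(\gamma)=O_\P(\gamma).
\]
With (\ref{eq:oracle}), this gives $\max_{\alpha,\alpha'}|\hat\Sigma_{\alpha\alpha'}-\bar\Sigma_{\alpha\alpha'}|/(\sigma(\alpha)\sigma(\alpha'))=O_\P(\gamma)$. In particular, the diagonal of $\hat\Sigma$ is positive with probability tending to one. The correlation matrix $\bar\Omega$ of $\bar\Sigma$ is a competitor in the definition of $\tilde\Omega$. Hence
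\begin{equation}\label{eq:cons}
\max_\G|\hat\sigma/\bar\sigma-1|=O_\P(\gamma),\qquad|\tilde\Omega-\bar\Omega|_\infty\leq2|\hat\Omega-\bar\Omega|_\infty=O_\P(\gamma).
\end{equation}
In view of (\ref{eq:order}), the statements of the theorem about $\hat\sigma$ are proved.

\medskip\noindent{\bf Step 4: coverage.} Let $\hat S=\max_\G|\hroc-\roc|/\hat\sigma$. Since $\roc$ is nonincreasing, the band covers on $[\min\G,\max\G]$ if and only if it covers on $\G$, that is, if and only if $\hat S\leq\hat q$. By (\ref{eq:lin}) and (\ref{eq:cons}),
\[
\hat S=\max_\G|W|/\bar\sigma+O_\P(\gamma\ell)=\max_\G|W|/\bar\sigma+o_\P(\ell^{-1/2}).
\]
The covariance matrix $\Omega$ of $(W(\alpha)/\bar\sigma(\alpha))_{\alpha\in\G}$ has diagonal in $[1/4,1]$. Lemma \ref{lem:gauss}(a) and (c) thus give $\sup_x|\P\{\hat S\leq x\}-G_\Omega(x)|\to0$.

Lemma \ref{lem:gauss}(b) holds along every deterministic sequence, so (\ref{eq:cons}) implies that $\sup_x|G_{\tilde\Omega}(x)-G_{\bar\Omega}(x)|\to0$ in probability. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical cdf of the $B$ draws is uniformly within $O_\P(B^{-1/2})$ of $G_{\tilde\Omega}$. For small fixed $\vartheta>0$, choose $x_\pm$ with $G_{\bar\Omega}(x_\pm)=1-\aci\pm\vartheta$. Then $x_-\leq\hat q\leq x_+$ with probability tending to one, and
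\[
G_\Omega(x_-)-o(1)\leq\P\{\hat S\leq\hat q\}\leq G_\Omega(x_+)+o(1).
\]
In case (i), $\Omega=\bar\Omega$. In case (ii), $\Omega\preceq\bar\Omega$. By \citet{And}, increasing the covariance of a centered Gaussian vector in this order cannot increase the probability of a symmetric convex set, so $G_\Omega\geq G_{\bar\Omega}$. Letting $\vartheta\to0$ proves both cases. \qed

\subsection{Proof of Corollary \ref{cor:regimes}}\label{app:cor}

In cases (a) and (b), take $\tau^2=6/N$. The row sums of $y^-$ are at most $2/N$, so Lemma \ref{lem:conc}(d) gives $\Var\,\hfar(t(\alpha))\leq\tau^2$. Also $\tau\leq C\sigma$, $\rho\leq C$ and $h\geq L^2\tau$. Since $D\leq1$, we can take $\eps=Cn^{-1/2}$. In case (a), $\ell=1$ and differentiability gives $\eta\to0$. In case (b), $\eta$ is of the order of a positive power of $h$.

In case (c), take $\tau^2=\Var\,\hfar(t(\alpha))+\alpha^2/n+\alpha/n^2$, so that Assumption \ref{hyp:scale} holds. Assumption \ref{hyp:infl} follows from $n\sigma\geq L^9$ and
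\[
\frac{D(\alpha+3h)+1/N}{N\tau}\leq\frac{C\alpha^\kappa}{1+\sqrt{n\alpha}}+\frac C{n\sqrt\alpha}\leq Cn^{-\kappa}+CL^{-17/2}.
\]
Lemma \ref{lem:conc}(d) gives $\Var\,\hfar(t(\alpha))\leq C\alpha(D(\alpha)/n+n^{-2})$. Hence $\tau^2/\alpha^2\leq C(n^{-2\kappa}+L^{-17})$ and $h\geq L^2\tau$. Finally, the condition on $\rho$ gives Assumption \ref{hyp:smooth} with $\eta=CL^{-4}$. \qed

\subsection{Proof of Proposition \ref{prop:fail} - A Family of Models}\label{app:fail}

An image of identity $k$ is a triple $x=(k,\zeta,u)$. The \emph{mark} $\zeta\in[0,1]$ has law $\nu_k$, and $u$ is independent of $\zeta$ and uniform on $[0,1)$. Let
\[
s(x,x')=(u+u'\bmod1)+2\,\I\{k=k'\}\big(2\,\I\{\zeta=\zeta'\}-1\big).
\]
Impostor scores are uniform on $[0,1)$, so all true, empirical and bootstrap thresholds lie in $[0,1)$. At such a threshold, a genuine pair is rejected exactly when its marks differ. Let $U_k$ be the proportion of such pairs in identity $k$. For every $\alpha$,
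\[
\hroc(\alpha)=\frac1K\sum_kU_k,\qquad\roc(\alpha)=\frac1K\sum_k\E U_k,\qquad\rho=0,\qquad n\sigma^2=\frac mK\sum_k\Var\,U_k.
\]
By Corollary \ref{cor:regimes}(b), a sequence of such models is admissible whenever $\liminf n\sigma^2>0$.

Let $\mathcal U$ be the uniform law on $[0,1]$, and take $\nu_k=(1-\lambda)\delta_0+\lambda\,\mathcal U$ for all $k$. Each image is thus \emph{poor} with probability $\lambda$, and then shares its mark with no other image. With stars denoting bootstrap quantities,
\[
\hroc^*(\alpha)-\widetilde{\roc}_n(\alpha)=\frac1K\sum_k(U_k^*-\E^*U_k^*).
\]
Put $v=\Var\,U_1>0$ and $v^*=\E\,\Var^*U_1^*>0$. By the law of large numbers and Lindeberg's theorem, the conditional law of $\sqrt K$ times this average converges almost surely to $\mathcal N(0,v^*)$. The endpoints of the interval are thus $\hroc(\alpha)\pm z\sqrt{v^*/K}+o_\P(K^{-1/2})$. The limit law of $\sqrt K(\hroc(\alpha)-\roc(\alpha))$ is $\mathcal N(0,v)$. This gives the stated coverage with $\kappa_m(\lambda)=v^*/v$.

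As $\lambda\to0$, an identity has exactly one poor image with probability $m\lambda+O(\lambda^2)$, and more with probability $O(\lambda^2)$. With none, $U_1=U_1^*=0$. With exactly one, $U_1=2/m$, so $v=4\lambda/m+O(\lambda^2)$. In that case $U_1^*$ is the proportion of unequal pairs among $m$ independent Bernoulli$(1/m)$ variables. With $w=(m-1)/m^2$, the indicator of an unequal pair has variance $2w(1-2w)$, and two overlapping pairs have covariance $w(1-4w)$. Thus
\[
\Var^*U_1^*=\binom m2^{-1}\big(2w(1-2w)+2(m-2)w(1-4w)\big)=\frac{4(m-1)(m^2-4m+6)}{m^5}.
\]
Multiplying by $m\lambda$ gives $v^*$ up to $O(\lambda^2)$, and the limit of $\kappa_m(\lambda)$ follows. \qed

\subsection{Proof of Theorem \ref{thm:price} - Optimal Length}\label{app:price}

Theorem \ref{thm:main} with $\G=\{\alpha\}$ gives $c_3^*\leq2$, and $c_m^*\leq1$ for $m\geq4$. For the lower bounds, let $I_n$ achieve the factor $c$. We use the models of \ref{app:fail} with random laws $\nu_k$, in the manner of the paintbox construction of \citet{King}.

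\medskip\noindent{\bf Two priors with the same data law.} Fix $\lambda_0\in(0,1/5)$, and let $\lambda$ be close to $\lambda_0$. Let $a_k,a_k'$, $k\geq1$, be i.i.d.\ with law $\mathcal U$. Under the prior $\Pi_\lambda$, set $\nu_k=(1-\lambda)\delta_{a_k}+\lambda\,\mathcal U$. Then $\roc(\alpha)$ has the nonrandom value $\theta(\lambda)=2\lambda-\lambda^2$. Let $P_\lambda$ be the marginal law of the data.

For $m\geq4$, put $\Pi'_\lambda=\Pi_\lambda$. For $m\in\{2,3\}$, define $\Pi'_\lambda$ by drawing, independently over $k$,
\[
\nu_k=\begin{cases}
(\delta_{a_k}+\delta_{a_k'})/2&\text{with probability }\pi,\\
\mathcal U&\text{with probability }\pi',\\
\delta_{a_k}&\text{otherwise.}
\end{cases}
\]
If $m=3$, take $\pi=4\lambda(1-\lambda)^2$ and $\pi'=3\lambda^2-2\lambda^3$. If $m=2$, take any fixed $\pi\in(0,\lambda_0)$ and $\pi'=\theta(\lambda)-\pi/2$.

The data have law $P_\lambda$ under $\Pi'_\lambda$ as well. Indeed, under either prior the identities are independent. Within an identity, the partition of the images by equal marks is exchangeable, and given this partition the distinct marks are i.i.d.\ uniform. For $m\leq3$, it is therefore enough to compare the laws of the number of distinct marks. For $m=2$, there are two distinct marks with probability $\theta(\lambda)=\pi'+\pi/2$. For $m=3$, there are two with probability $3\lambda(1-\lambda)^2=3\pi/4$, and three with probability $3\lambda^2-2\lambda^3=\pi'$.

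\medskip\noindent{\bf Coverage from one prior, length from the other.} Fix $d>0$ and an integer $M\geq2$, and put $\lambda_j=\lambda_0+jd/\sqrt n$ for $1\leq j\leq M$. Every sequence of models drawn from $\Pi_{\lambda_j}$ is admissible. By Fatou's lemma,
\begin{equation}\label{eq:cover}
\liminf P_{\lambda_j}\{\theta(\lambda_j)\in I_n\}\geq1-\aci.
\end{equation}
For $m\leq3$, realize the choices in $\Pi'_{\lambda_j}$ for all $n$ with a single sequence of independent uniform variables. By the Glivenko--Cantelli theorem, the frequencies of the three types converge almost surely. Only the identities with two atoms have $\Var\,U_k\neq0$, and this variance is $1/4$ for $m=2$ and $1/12$ for $m=3$. For $m\geq4$, the decomposition (\ref{eq:hoeff}) gives $m\Var\,U_k\leq2\theta(\lambda)(1-\theta(\lambda))\leq4\lambda(1-\lambda)^2$. In all cases, $n\sigma^2$ converges almost surely under $\Pi'_{\lambda_j}$ to a constant $v_m>0$ that does not depend on $j$, with
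\begin{equation}\label{eq:vm}
v_2=\pi/2,\qquad v_3=\lambda_0(1-\lambda_0)^2,\qquad v_m\leq4\lambda_0(1-\lambda_0)^2\quad(m\geq4).
\end{equation}
Almost every such sequence of models is thus admissible. By dominated convergence,
\begin{equation}\label{eq:length}
P_{\lambda_j}\{\sqrt n\,\mathrm{length}(I_n)\leq x\}\to1\qquad\text{for every }x>2cz\sqrt{v_m}.
\end{equation}

\medskip\noindent{\bf Testing argument.} Suppose that $(1-\lambda_0)d>cz\sqrt{v_m}$, and fix $x$ strictly between $2cz\sqrt{v_m}$ and $2(1-\lambda_0)d$. Since $\sqrt n(\theta(\lambda_{j+1})-\theta(\lambda_j))\to2(1-\lambda_0)d$, the events
\[
E_j=\{\theta(\lambda_j)\in I_n,\ \sqrt n\,\mathrm{length}(I_n)\leq x\}
\]
are disjoint for large $n$. Densities $f_j$ of the $P_{\lambda_j}$ satisfy $\max_jf_j\leq f_1+\sum_{j<M}(f_{j+1}-f_j)_+$. Hence, with $\mathrm{TV}$ the total variation distance,
\[
\sum_{j=1}^MP_{\lambda_j}(E_j)\leq1+\sum_{j<M}\mathrm{TV}(P_{\lambda_j},P_{\lambda_{j+1}}).
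\]
Under $\Pi_\lambda$, the data are generated from the $n$ independent Bernoulli$(\lambda)$ indicators of poor images by a mechanism that does not depend on $\lambda$. Each distance above is thus at most the distance between the binomial laws with parameters $(n,\lambda_j)$ and $(n,\lambda_{j+1})$. By the de Moivre--Laplace local limit theorem, the latter tends to
\[
\chi=2\Phi\Big(\frac d{2\sqrt{\lambda_0(1-\lambda_0)}}\Big)-1.
\]
With (\ref{eq:cover}) and (\ref{eq:length}), we obtain $M(1-\aci)\leq1+(M-1)\chi$. Letting $M\to\infty$ gives $\chi\geq1-\aci$, that is, $d\geq2z\sqrt{\lambda_0(1-\lambda_0)}$. This holds for every $d>cz\sqrt{v_m}/(1-\lambda_0)$, so
\[
c\sqrt{v_m}\geq2\sqrt{\lambda_0}\,(1-\lambda_0)^{3/2}.
\]
By (\ref{eq:vm}), this reads $c\geq2\sqrt{1-\lambda_0}$ for $m=3$, and it implies $c\geq\sqrt{1-\lambda_0}$ for $m\geq4$. Letting $\lambda_0\to0$ gives $c_3^*\geq2$ and $c_m^*\geq1$. For $m=2$, the inequality fails when $\pi$ is small enough, so no finite $c$ is achievable. \qed

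\end{document}
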